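# An Ocone–Karatzas Formula for Incomplete Markets with Downside Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor who must keep consumption and terminal wealth above given floors in an incomplete Brownian market. The market coefficients may be path-dependent and unbounded. We assume that relative risk aversion is bounded away from zero and infinity, that the floors are replicable (zero floors are allowed), and that the market data and the floors satisfy moment and Malliavin differentiability conditions. We prove that optimal consumption and terminal wealth are locally Malliavin differentiable, with a sharp gradient bound, and we derive a formula of Clark–Ocone type for the optimal portfolio. Only the data are differentiated in this formula, and a variance-optimal deflator takes the place of the risk-neutral measure. The remaining coordinates of the same conditional expectation give the shadow price of unhedgeable risk. We also prove the differentiability, though not the formula, for a class of floors that need not be replicable.

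KEY WORDS: incomplete market, downside constraint, Malliavin calculus, Clark–Ocone formula, Ornstein–Uhlenbeck semigroup, variance-optimal deflator

## 1 Introduction

We consider an investor who maximizes expected utility from consumption and terminal wealth while keeping both above a floor $R$. In a complete market the optimal payment at time $s$ is $R_s\vee I(s,y\zeta_s)$, where $I$ is the inverse marginal utility, $\zeta$ is the state price density and $y$ is a constant. Lakner & Nygren (2006) showed that the kink in this expression does not prevent Malliavin differentiation, and so computed the optimal portfolio in the Black–Scholes model. The method goes back to Ocone & Karatzas (1991), and underlies the simulation approach of Detemple, Garcia & Rindisbacher (2003).

In an incomplete market the constant $y$ becomes an unknown local martingale $M$ (He & Pearson (1991), Karatzas, Lehoczky, Shreve & Xu (1991)). The method then meets two obstacles. The process $M$ comes from a compactness argument, which says nothing about its differentiability. Moreover, a formal calculation expresses the portfolio through the unknown derivative of $M$.

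The purpose of this paper is to remove both obstacles, for utilities whose relative risk aversion lies between two positive constants. Take the simplest case: no consumption, zero interest, a constant floor $K$ and a Malliavin smooth market price of risk $\theta$. Under the moment conditions of Section 2, the optimal portfolio satisfies, as long as $\hat X_t>K$,

$$
\sigma_t^*\hat\pi_t=\frac1{J_t}\tilde E\left[J_T\,\frac{U'(\hat X_T)}{-U''(\hat X_T)}\,1_{\{\hat X_T>K\}}\Big(\theta_t+\int_t^TD^1_t\theta_u\,dW_u\Big)\,\Big|\,\mathcal F_t\right].\tag{1.1}
$$

Here $\tilde E$ refers to the minimal martingale measure, $D^1$ is the gradient in the traded directions, and $J$ solves a least squares problem. In a complete market $J\equiv1$. Theorem 5.1 also allows consumption, a random interest rate and a replicable stream of liabilities. It holds for every initial wealth above the cost of the floor. It requires no smoothness of the value function, and the kink may be hit with positive probability.

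For exponential and power utilities without floors, the problem reduces to a quadratic backward equation (Hu, Imkeller & Müller (2005)), which can be differentiated (Ankirchner, Imkeller & dos Reis (2007)); see also Detemple & Rindisbacher (2005). A floor destroys the scaling on which this reduction rests. Fromm & Imkeller (2020) construct a Lipschitz decoupling field for Markovian models and a class of utilities on the whole real line. Li, Scaillet & Shen (2021) decompose the optimal portfolio for general utilities in diffusion models. Their decomposition contains hedges of the unknown shadow price, computed on the assumption that this price is differentiable.

Our least squares problem extends to floors and consumption the one introduced by Kramkov & Sîrbu (2006). Mostovyi & Sîrbu (2019) used their problem to differentiate the unconstrained optimizer along one perturbation of $\theta$, and that is the closest earlier work. To our knowledge, the differentiability theorem and formula (1.1) are new for general utilities in path-dependent incomplete markets, even without a floor.

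The proofs rest on two observations. First, the Ornstein–Uhlenbeck semigroup preserves both the budget constraint and nonnegativity. Comparing the optimal plan with its smoothed version therefore bounds its difference quotients. This is in the spirit of Brezis & Stampacchia (1968), and uses the Gaussian rotation of Maurey and Pisier (see Pisier (1986)), which Geiss & Ylinen (2021) applied to backward equations. Second, a floor prevents us from differentiating the budget constraint under the expectation, but the possible error has a definite sign. Testing in two opposite directions shows that it vanishes.

Section 2 describes the market and the investor. Section 3 collects the basic properties of the optimal plan. Section 4 proves its differentiability. Section 5 constructs $J$, derives the portfolio and gives applications. Section 6 concludes, and the Appendix contains two proofs of a standard type.

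## 2 The economy

Let $\mathbf W=(\tilde W,B)$ be a $(d+m)$-dimensional Brownian motion on $[0,T]$, defined on its canonical space $(\Omega,\mathcal F,\tilde P)$ with the augmented filtration $(\mathcal F_t)$. Processes are progressively measurable, and $\tilde E_t$ denotes conditional expectation given $\mathcal F_t$. The discount factor and the $d$ stock prices are given by

$$
\beta_t=\exp\Big\{-\int_0^tr_u\,du\Big\},\qquad dS^i_t=S^i_t\Big[r_t\,dt+\sum_{j=1}^d\sigma^{ij}_t\,d\tilde W^j_t\Big],
$$

where $\sigma_t$ is invertible. The investor's probability is $dP=L_T\,d\tilde P$, where

$$
L_t=\exp\Big\{\int_0^t\theta_u\cdot d\tilde W_u-\frac12\int_0^t|\theta_u|^2du\Big\}
$$

is assumed to be a $\tilde P$-martingale. With $W=\tilde W-\int\theta\,du$, the pair $(W,B)$ is a $P$-Brownian motion. The minimal state price density is $\zeta=\beta/L$. The coefficients $r,\sigma,\theta$ may depend on the whole past of $\mathbf W$, and the market is incomplete when $m\ge1$.

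Let $\kappa$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. A *plan* is a process $c\ge0$. For $s<T$ the value $c_s$ is the consumption rate, and $c_T$ is the terminal payment. Everything below also holds when $\kappa$ is the unit mass at $T$ alone. We write

$$
\langle f\rangle=\tilde E\int_{[0,T]}f_s\,\kappa(ds).
$$

**Definition 2.1.** A process $\phi\ge0$ belongs to $\mathcal C(z)$ if, for some $\Pi$ with $\int_0^T|\Pi|^2dt<\infty$,

$$
\Phi_t=z+\int_0^t\Pi\cdot d\tilde W-\int_{[0,t)}\phi\,d\kappa\ \ge0\quad(t\le T),\qquad\Phi_T\ge\phi_T.\tag{2.1}
$$

We call $\Phi$ a *discounted wealth process* of $\phi$.

A plan $c$ is affordable with capital $x$ when $\beta c\in\mathcal C(x)$. The wealth $X$ and the vector $\pi$ of amounts held in the stocks are then given by $\Phi=\beta X$ and $\Pi=\beta\sigma^*\pi$.

Let $\mathcal D$ be the set of *deflators*, that is, nonnegative local martingales of the form $N=N_0+\int\mu\cdot dB$. For $N\in\mathcal D$ and $\phi\in\mathcal C(z)$, the process $N_t\Phi_t+\int_{[0,t)}N\phi\,d\kappa$ is a nonnegative local martingale. Hence

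$$
\langle N\phi\rangle\le N_0z,\qquad\tilde E_t\int_{[t,T]}N\phi\,d\kappa\le N_t\Phi_t.\tag{2.2}
$$

We call $(N,\phi)$ *tight* if the first inequality is an equality. The second is then an equality for all $t$.

The next lemma is a version of the usual polarity relations; compare Kramkov & Schachermayer (1999) and Larsen & Žitković (2007).

**Lemma 2.1.** *(a) If $\phi\ge0$ and $\langle N\phi\rangle\le N_0z$ for all $N\in\mathcal D$, then $\phi\in\mathcal C(z)$.*

*(b) If $f\ge0$, $y>0$ and $\langle f\phi\rangle\le y$ for all $\phi\in\mathcal C(1)$, then $f\le N$ almost everywhere for some $N\in\mathcal D$ with $N_0=y$.*

*Proof.* See the Appendix. □

Let $D=(D^1,D^2)$ be the gradient operator with respect to $(\tilde W,B)$ under $\tilde P$, and let $\|\cdot\|$ be the norm of $L^2[0,T]$. We use the spaces $\mathbb D_{1,p}$ of Nualart (2006). A random variable belongs to $\mathbb D^{\rm loc}_{1,2}$ if it coincides with elements of $\mathbb D_{1,2}$ on a sequence of events increasing to $\Omega$. Its gradient is well defined because $D$ is local: $D\Psi=0$ almost surely on $\{\Psi=0\}$. We call a process $f$ *smooth* if, for every $p<\infty$, we have $f_s\in\mathbb D_{1,p}$ for $\kappa$-almost every $s$ and $\langle\|Df\|^p\rangle<\infty$.

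The following three assumptions are in force throughout.

**Assumption 2.1.** The utility $U(s,c)$ is Borel, and is continuously differentiable in $c>0$ with derivative $U'>0$. The functions $U(\cdot,1)$ and $\log U'(\cdot,1)$ are bounded. There are constants $0<a\le1\le b$ such that

$$
(c_2/c_1)^a\le U'(s,c_1)/U'(s,c_2)\le(c_2/c_1)^b,\qquad0<c_1\le c_2.\tag{2.3}
$$

We fix a Borel version $A(s,c)\in[a,b]$ of the relative risk aversion $-cU''/U'$, which exists for almost every $c$, and read $|U''|$ as $AU'/c$. We write $I(s,\cdot)$ for the inverse of $U'(s,\cdot)$, and often omit the time argument.

**Assumption 2.2.** For some $p_0>0$, $p_1>1/a-1$ and $p_2>b-1$,

$$
E\big[L_T^{p_0}\big]+E\int\big(\zeta^{-p_1}+\beta^{p_2}\big)\,d\kappa<\infty.
$$

**Assumption 2.3.** The processes $\log\zeta$ and $\log\beta$ are smooth.

Assumptions 2.2 and 2.3 hold if $r$ and $\theta$ are bounded Lipschitz functions of a diffusion with Lipschitz coefficients driven by $\mathbf W$. When $a=1$ the exponent $p_1$ may be arbitrarily small. They then hold for every horizon in the model of Kim & Omberg (1996), where $r$ is constant and $\theta$ is an Ornstein–Uhlenbeck process.

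## 3 Maximization of utility subject to downside constraints

The floor is a process $R\ge0$ such that $\beta R\in\mathcal C(x_R)$ for some $x_R<x$, where $x$ is the initial wealth. The investor's problem is

$$
\max\ E\int U(s,c_s)\,\kappa(ds)\qquad\text{subject to}\qquad c\ge R,\quad\beta c\in\mathcal C(x).\tag{3.1}
$$

**Proposition 3.1.** *Problem (3.1) has a finite value and a unique solution $\hat c$, and $\hat c>0$. Put*

$$
F=U'(\hat c)/\zeta,\qquad w=F\beta\hat c=L\hat c\,U'(\hat c).
$$

*Then $\langle w^q\rangle<\infty$ for some $q>1$, and every feasible plan $c$ satisfies*

$$
\langle F\beta c\rangle\le\langle F\beta\hat c\rangle.\tag{3.2}
$$

*Proof.* See the Appendix. □

Since $U$ is strictly increasing, $\hat c_T$ is the optimal terminal wealth $\hat X_T$.

**Definition 3.1.** The floor is *replicable* if $\beta R$ satisfies (2.1), with capital $x_R$, wealth $X^R$ and portfolio $\pi^R$, in such a way that $X^R_T=R_T$ and the stochastic integral is a $\tilde P$-martingale.

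For instance, a deterministic floor is replicable with $\pi^R=0$ when $r$ is deterministic. For a replicable floor we put

$$
z=x-x_R,\qquad\eta=\beta(\hat c-R),\qquad H=\beta(\hat X-X^R),\qquad\Pi=\beta\sigma^*(\hat\pi-\pi^R).
$$

**Proposition 3.2.** *Let the floor be replicable. A plan $c$ is feasible if and only if $\beta(c-R)\in\mathcal C(z)$, and $H$ is a discounted wealth process of $\eta$. There is a strictly positive deflator $M=M_0+\int\mu\cdot dB$ such that*

$$
M\ge F,\qquad M=F\ \text{ on }\{\eta>0\},\qquad(M,\eta)\text{ is tight}.\tag{3.3}
$$

*In particular $\hat c=R\vee I(M\zeta)$, and the optimal portfolio is unique.*

*Proof.* Let $c$ be feasible with portfolio $\pi$. The process $z+\int\beta\sigma^*(\pi-\pi^R)\cdot d\tilde W$ is a supermartingale whose terminal value dominates $\int\beta(c-R)\,d\kappa$. This gives (2.1) for $\beta(c-R)$. The converse is clear.

Define $y$ by $\langle F\eta\rangle=yz$. By (3.2), $\langle F\phi\rangle\le y$ for all $\phi\in\mathcal C(1)$, so $y>0$. Lemma 2.1(b) gives $M\ge F$ with $M_0=y$. Now $yz=\langle F\eta\rangle\le\langle M\eta\rangle\le yz$, which proves (3.3). The supermartingale $M$ is strictly positive because $M_T\ge F_T>0$. Tightness then determines $H$, and hence $\Pi$. □

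## 4 Malliavin differentiability of the optimal plan

Let $\mathbf W'=(\tilde W',B')$ be an independent copy of $\mathbf W$. We keep the symbols $\tilde E$ and $\langle\cdot\rangle$ on the product space. For $\varepsilon>0$ and a functional $f$ of $\mathbf W$, put

$$
\mathbf W^\varepsilon=\mathbf W\cos\varepsilon+\mathbf W'\sin\varepsilon,\qquad f^\varepsilon=f(\mathbf W^\varepsilon),\qquad\Delta f=f^\varepsilon-f,\qquad\mathcal O_\varepsilon f=\tilde E[f^\varepsilon\,|\,\mathbf W].
$$

The process $\mathbf W^\varepsilon$ is a Brownian motion in the joint filtration, and the pair $(\mathbf W,\mathbf W^\varepsilon)$ is exchangeable. The operators $\mathcal O_\varepsilon$ form the Ornstein–Uhlenbeck semigroup, up to a change of parameter. Below, $C$ denotes constants independent of the small parameter $\varepsilon$. We need three facts.

- **(R1)** For every $f$, $f^\varepsilon\to f$ in probability as $\varepsilon\downarrow0$.
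- **(R2)** If $\Psi\in\mathbb D_{1,p}$, then $\tilde E|\Delta\Psi|^p\le C_p\,\varepsilon^p\tilde E\|D\Psi\|^p$. If $\Psi\in\mathbb D^{\rm loc}_{1,2}$, then $\Delta\Psi/\varepsilon$ converges in probability to $\dot\Psi:=\int_0^TD_t\Psi\cdot d\mathbf W'_t$.
- **(R3)** If $\Psi\in L^2$ and $\liminf\varepsilon^{-2}\tilde E|\Delta\Psi|^2<\infty$, then $\Psi\in\mathbb D_{1,2}$.

Indeed, for a Wiener polynomial $\Psi$ we have $\frac d{d\varepsilon}\Psi^\varepsilon=\int(D\Psi)^\varepsilon\cdot d\mathbf W^{\varepsilon+\pi/2}$, and $\mathbf W^{\varepsilon+\pi/2}$ is independent of $\mathbf W^\varepsilon$. Facts (R1) and (R2) follow by density and localization. Fact (R3) follows from $\tilde E|\Delta\Psi|^2=2\sum_n(1-\cos^n\varepsilon)\tilde E\Psi_n^2$, where $\Psi_n$ are the chaos components.

**Lemma 4.1.** *If $\phi\in\mathcal C(z)$, then $\mathcal O_\varepsilon\phi\in\mathcal C(z)$.*

*Proof.* The process $\Phi^\varepsilon$ is driven by $(\tilde W,\tilde W')$, while a deflator $N$ is driven by $B$. The argument for (2.2) therefore gives $\langle N\mathcal O_\varepsilon\phi\rangle=\langle N\phi^\varepsilon\rangle\le N_0z$. Now apply Lemma 2.1(a). □

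We treat two kinds of floors.

- **(F1)** The floor is replicable. At each date $R_s$ is either almost surely positive or almost surely zero. The process $\log R$, read as $0$ at dates of the second kind, is smooth.
- **(F2)** For small $\varepsilon$, $\ \mathcal O_\varepsilon(\beta R)\ge\beta R-C\varepsilon^2$.

Condition (F2) is a form of semiconvexity and does not require replicability. For example, let $G$ be a continuous adapted process of Wiener integrals of $\mathbf W$, with bounded variance. Let $\varphi\ge0$ be a $C^2$ function such that $\varphi$, $\varphi''$ and $u\varphi'(u)$ are bounded. Then the Ornstein–Uhlenbeck generator applied to $\varphi(G_s)$ is bounded. So (F2) holds for $\beta_sR_s=\varphi(G_s)$, and therefore also for $\beta_sR_s=\sup_{u\le s}\varphi(G_u)$.

Under (F1) we put $k=\beta R$. Under (F2) we put $k=0$ and $\eta=\beta\hat c$, and omit all terms containing $\log R$. In both cases $\beta\hat c=k+\eta$. Define

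$$
\Theta=|\Delta\log\zeta|+2b|\Delta\log\beta|+b|\Delta\log R|,\qquad\delta=\min(1,|\Delta\log\hat c|)+\Theta.
$$

By (R2), Proposition 3.1 and Hölder's inequality,

$$
(w+w^\varepsilon)\Theta^2/\varepsilon^2\ \text{ is bounded in }L^p(\tilde P\otimes\kappa)\text{ for some }p>1.\tag{4.1}
$$

**Proposition 4.1.** *Under (F1) or (F2), $\ \langle(w+w^\varepsilon)\delta^2\rangle\le C\varepsilon^2$.*

*Proof.* We bound $\langle\Delta F\,\Delta\eta\rangle$ from below by optimality, and $\Delta F\,\Delta\eta$ from above by concavity.

*Step 1.* By exchangeability, $\langle\Delta F\,\Delta\eta\rangle=2\langle F\eta\rangle-2\langle F\mathcal O_\varepsilon\eta\rangle$. Under (F1), Lemma 4.1 shows that $k+\mathcal O_\varepsilon\eta$ is a feasible discounted plan. So (3.2) gives

$$
\langle\Delta F\,\Delta\eta\rangle\ge0.\tag{4.2}
$$

Under (F2), consider $(1-\alpha)(\mathcal O_\varepsilon\eta+C\varepsilon^2)+\alpha\beta R$. This process dominates $\beta R$. By Lemma 4.1 it belongs to $\mathcal C(x)$ when $\alpha=C\varepsilon^2\kappa([0,T])/(x-x_R)$. So (3.2) gives $(1-\alpha)\langle F\mathcal O_\varepsilon\eta\rangle\le\langle F\eta\rangle$. In both cases $\Delta F\,\Delta\eta$ is integrable and $\langle\Delta F\,\Delta\eta\rangle\ge-C\varepsilon^2$.

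*Step 2.* We claim that, for positive constants depending only on $a$ and $b$,

$$
(w+w^\varepsilon)\delta^2\le-C_1\Delta F\,\Delta\eta+C_2(w+w^\varepsilon)\Theta^2.\tag{4.3}
$$

Both sides are symmetric in $\mathbf W$ and $\mathbf W^\varepsilon$, so we may suppose that $\eta^\varepsilon\le\eta$. Put

$$
v=\log\frac{k+\eta}{k+\eta^\varepsilon}\in[0,\infty),\qquad f=\Delta\log F.
$$

The logarithm of $(k+\eta^\varepsilon)/(k^\varepsilon+\eta^\varepsilon)$ is at most $|\Delta\log\beta|+|\Delta\log R|$ in absolute value. Hence

$$
|v+\Delta\log\hat c|\le2|\Delta\log\beta|+|\Delta\log R|.\tag{4.4}
$$

It follows that $\delta\le(v\wedge1)+2\Theta$ and, by (2.3), that $f\ge av-\Theta$. We also have

$$
-\Delta F\,\Delta\eta=w(1-e^{-v})(e^f-1)=F^\varepsilon(k+\eta^\varepsilon)(e^v-1)(1-e^{-f}).\tag{4.5}
$$

Suppose first that $av\le2\Theta$ or $\Theta\ge1$. Then $v\wedge1\le2\Theta/a$. Since $e^f-1\ge-\Theta$, the first expression in (4.5) is at least $-2w\Theta^2/a$, and (4.3) follows.

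In the remaining case $f\ge av/2$ and $F^\varepsilon(k+\eta^\varepsilon)\ge w^\varepsilon/e$. The two expressions in (4.5) are then bounded below by positive multiples of $w(v\wedge1)^2$ and $w^\varepsilon(v\wedge1)^2$, respectively. This proves (4.3).

Finally, integrate (4.3) and use Step 1 and (4.1). □

Let $\rho=\hat c/A(\hat c)$ be the risk tolerance at the optimal plan. Under (F1) we define

$$
g_{t,s}=1_{\{\hat c_s>R_s\}}\Big[-\rho_sD_t\log\zeta_s+(\hat c_s-R_s)D_t\log\beta_s-D_tR_s\Big],\qquad\tau=\frac{\beta\rho}F1_{\{\hat c>R\}}.\tag{4.6}
$$

Thus $\beta_sg_{t,s}$ is what one gets by differentiating $\beta_s(I(s,M_s\zeta_s)-R_s)^+$ as if $M$ were a constant.

**Theorem 4.1.** *Under (F1) or (F2), $\hat c_s\in\mathbb D^{\rm loc}_{1,2}$ for $\kappa$-almost every $s$. In particular $\hat X_T\in\mathbb D^{\rm loc}_{1,2}$. Moreover,*

$$
E\int|U''(\hat c)|\,\|D\hat c\|^2\,d\kappa<\infty.\tag{4.7}
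$$

*Under (F1) we also have*

$$
E\int|U''(\hat c)|\,\|\beta^{-1}D\eta\|^2\,d\kappa\le E\int|U''(\hat c)|\,\|g\|^2\,d\kappa<\infty,\tag{4.8}
$$

*with equality on the left when the market is complete.*

*Proof.* Put $\ell=(\log\zeta,\log\beta,\log R)$. Let $\chi$ be a compactly supported Lipschitz function, and let $\Psi=\chi(\ell,\log\hat c)$. When $(\ell,\log\hat c)$ lies in the support of $\chi$, the weight $w=\beta\hat c\,U'(\hat c)/\zeta$ is bounded away from zero. Hence $|\Delta\Psi|^2\le C(w+w^\varepsilon)\delta^2$. Proposition 4.1, Fatou's lemma and (R3) show that $\Psi_s\in\mathbb D_{1,2}$ for $\kappa$-almost every $s$.

Taking $\chi$ equal to its last argument on larger and larger cubes, we obtain $\log\hat c_s\in\mathbb D^{\rm loc}_{1,2}$. The same follows for $\hat c_s$, $\eta_s$ and $F_s$. By (R2) and Fatou's lemma, $\langle w\|D\log\hat c\|^2\rangle<\infty$, which is equivalent to (4.7).

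The function $u\mapsto\log U'(s,e^u)$ is Lipschitz. For Lipschitz functions of one variable, the chain rule holds with any Borel version of the derivative (Bouleau & Hirsch (1991), Chapter I, §7). Thus $DF=-F(D\log\zeta+D\hat c/\rho)$. Under (F1) this gives

$$
D\eta+\tau\,DF=\beta g.\tag{4.9}
$$

On $\{\eta>0\}$ this is a direct calculation. On $\{\eta=0\}$ all three terms vanish, by locality.

By (4.3) and (4.1), the negative parts of $-\Delta F\,\Delta\eta/\varepsilon^2$ are uniformly integrable. Fatou's lemma and (4.2) give $\langle\dot F\dot\eta\rangle\ge0$, that is, $\langle\int_0^TD_tF\cdot D_t\eta\,dt\rangle\ge0$. Squaring (4.9) on $\{\eta>0\}$, we obtain

$$
\langle\|D\eta\|^2/\tau\rangle+\langle\tau\|DF\|^2\rangle\le\langle\|\beta g\|^2/\tau\rangle\le C\langle w\|D\ell\|^2\rangle<\infty,\tag{4.10}
$$

with the convention $0/0=0$. Since $\beta^2/\tau=L|U''(\hat c)|$ on $\{\eta>0\}$, this proves (4.8). If $m=0$, then $F=M$ is constant on $\{\eta>0\}$. So $\tau DF=0$, and equality holds. □

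## 5 The optimal portfolio process

In this section we assume (F1). By (4.6) and (3.3),

$$
\tau M^2\le w/a,\qquad(\beta\hat c)^21_{\{\eta>0\}}\le b\,\tau w.\tag{5.1}
$$

We look for a deflator under which the unknown term $\tau D^1F$ in (4.9) has price zero.

### 5.1 The variance-optimal deflator

Let $\mathcal L$ be the linear space of local martingales $N$, driven by $B$, such that $|N|\le nM$ for some constant $n$. Put

$$
\lambda=\inf\{\langle\tau N^2\rangle:\ N\in\mathcal L,\ N_0=1\}.\tag{5.2}
$$

This is finite by (5.1). The last assertion of the next proposition parallels a theorem of Delbaen & Schachermayer (1996) on the variance-optimal martingale measure.

**Proposition 5.1.** *There is $J\in\mathcal D$, with $J_0=1$, such that $\langle\tau(N^n-J)^2\rangle\to0$ for every minimizing sequence $(N^n)$ in (5.2). The process $\xi=\tau J$ belongs to $\mathcal C(\lambda)$. The pairs $(J,\eta)$, $(M,\xi)$ and $(J,\xi)$ are tight. Finally, $J_t>0$ whenever $H_t>0$.*

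*Proof.* By the parallelogram law, all minimizing sequences have a common limit $f$ in $L^2(\tau\,d\tilde P\,d\kappa)$. We set $f=0$ on $\{\eta=0\}$. Stopping $N^n$ at its first zero does not increase its cost, so we may take $N^n\ge0$. With $\xi=\tau f\ge0$, the projection theorem gives

$$
\langle\xi N\rangle=\lambda N_0\quad(N\in\mathcal L),\qquad\langle\xi f\rangle=\lambda.\tag{5.3}
$$

If $N\in\mathcal L$ and $0\le N\le nM$, then $(N,\eta)$ is tight. Indeed, the inequalities (2.2) for $N$ and for $nM-N$ add up to an equality. Thus $\langle N^n\eta\rangle=z$. Since $\langle\eta^2/\tau\rangle<\infty$ by (5.1), we get $\langle f\eta\rangle=z$.

Fatou's lemma gives $\langle f\phi\rangle\le1$ for $\phi\in\mathcal C(1)$. By Lemma 2.1(b), $f\le J$ for some $J\in\mathcal D$ with $J_0=1$. From $z=\langle f\eta\rangle\le\langle J\eta\rangle\le z$ we see that $(J,\eta)$ is tight and that $J=f$ on $\{\eta>0\}$.

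Next, let $N\in\mathcal D$ and $n>N_0/M_0$. The process which follows $N$ until $N=nM$, and $nM$ afterwards, belongs to $\mathcal L$. On almost every path it equals $N$ for large $n$. So (5.3) and Fatou's lemma give $\langle\xi N\rangle\le\lambda N_0$, and $\xi\in\mathcal C(\lambda)$ by Lemma 2.1(a). By (5.3), the pairs $(M,\xi)$ and $(J,\xi)$ are tight. Let $\Xi$ be the discounted wealth process of $\xi$.

It remains to prove positivity. Tightness gives

$$
J_tH_t=\tilde E_t\int_{[t,T]}J\eta\,d\kappa,\qquad M_t\Xi_t=\tilde E_t\int_{[t,T]}\tau JM\,d\kappa,\qquad J_t\Xi_t=\tilde E_t\int_{[t,T]}\tau J^2d\kappa.\tag{5.4}
$$

Let $\Lambda_t=\tilde E_t\int_{[0,T]}w\,d\kappa$, a continuous martingale. Before the first zero $\varsigma$ of $J$, write $dJ=J\,j\cdot dB$ and $V=\Xi/J$. The Cauchy–Schwarz inequality, (5.4) and (5.1) yield

$$
H^2/(b\Lambda)\le V\le\Lambda/(aM^2).
$$

By Itô's rule, $V_t+\int_{[0,t)}\tau\,d\kappa-\int_0^tV|j|^2du$ is a local martingale on $[0,\varsigma)$.

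Let $T_n$ be the first time at which $\Lambda_t+1/M_t+1/H_t+\int_{[0,t)}\tau\,d\kappa\ge n$, capped at $T$. Before $T_n\wedge\varsigma$, the process $V$ is bounded above and bounded away from zero. Hence $\tilde E\int_0^{T_n\wedge\varsigma}|j|^2du<\infty$. The stochastic exponential $J$ therefore does not vanish at $T_n\wedge\varsigma$, so $\varsigma>T_n$.

Finally, $\int\tau\,d\kappa<\infty$ almost surely by (5.1), and the supermartingale $H$ is absorbed at zero. So $H_t>0$ implies $T_n\ge t$ for large $n$. □

On the set $\{\hat X_t>X^R_t\}=\{H_t>0\}$ we define the price of a stream $f$, and the investor's total risk tolerance, by

$$
\mathcal Q_t[f]=\frac1{\beta_tJ_t}\tilde E_t\int_{[t,T]}J_s\beta_sf_s\,\kappa(ds),\qquad\mathcal T_t=\mathcal Q_t\big[\rho1_{\{\hat c>R\}}\big]=\frac{M_t\Xi_t}{\beta_tJ_t}.
$$

Off this set we put $\mathcal T_t=0$. Since $\mathcal Q_t[\hat c-R]=\hat X_t-X^R_t$ and $\mathcal Q_t[\hat c]\le\hat X_t$, we have

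$$
(\hat X_t-X^R_t)/b\le\mathcal T_t\le\hat X_t/a.\tag{5.5}
$$

### 5.2 Derivation of the optimal portfolio process

Write $g=(g^1,g^2)$ in accordance with $D=(D^1,D^2)$. Put $\nu=\mu/M$, so that $-\nu$ is the investor's shadow price for the risk $B$.

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.3 and (F1) hold, and let $x>x_R$. For almost every $(t,\omega)$ with $\hat X_t>X^R_t$,*

$$
\hat\pi_t=\pi^R_t+(\sigma_t^*)^{-1}\mathcal Q_t\big[g^1_{t,\cdot}\big],\qquad\nu_t=\frac1{\mathcal T_t}\mathcal Q_t\big[g^2_{t,\cdot}\big],\tag{5.6}
$$

*where $g$ is given by (4.6). Almost everywhere on $\{\hat X=X^R\}$ we have $\hat\pi=\pi^R$.*

*Proof.* The last assertion holds because $H$ is absorbed at zero. For (5.6) we shall prove that, almost everywhere,

$$
\tilde E_t\int_{[t,T]}J_sD_t\eta_s\,\kappa(ds)=(J_t\Pi_t,\,0),\qquad\tilde E_t\int_{[t,T]}\xi_sD_tF_s\,\kappa(ds)=(0,\,\Xi_t\mu_t).\tag{5.7}
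$$

Both integrands are integrable in $(t,s,\omega)$, by (4.10) and $\langle\tau J^2\rangle<\infty$. Adding the two identities and using (4.9) gives (5.6).

*Step 1: two budget inequalities.* Let $h=(h^1,h^2)$ be a bounded $(\mathcal F_t)$-progressive process which vanishes outside $\{|\Pi|+|\mu|+J+\Xi\le n\}$, for some $n$. Put

$$
h_\varepsilon=h\,1_{\{|\Pi^\varepsilon|+|\mu^\varepsilon|\le n+1\}}.
$$

Let $\Gamma_\varepsilon$ and $\Gamma$ be the stochastic exponentials of $\int h_\varepsilon\cdot d\mathbf W'$ and $\int h\cdot d\mathbf W'$. Given $\mathbf W$, they have mean one, and their moments of each order are bounded by a constant. By (R1), $h_\varepsilon\to h$ in measure. Hence $\tilde E[\sup_t|\Gamma_\varepsilon-\Gamma|^2\,|\,\mathbf W]$ is bounded and tends to zero in probability.

Among the processes $\Gamma_\varepsilon$, $J$ and $H^\varepsilon$, only the first and the last have a nonzero covariation. Therefore

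$$
(\Gamma_\varepsilon JH^\varepsilon)_t+\int_{[0,t)}\Gamma_\varepsilon J\eta^\varepsilon\,d\kappa-\sin\varepsilon\int_0^t\Gamma_\varepsilon J\,h^1_\varepsilon\cdot\Pi^\varepsilon\,du
$$

is a local martingale starting at $z$. It is bounded below by the integrable variable $-C\int_0^T\Gamma_\varepsilon\,du$, so it is a supermartingale. On the other hand, $\langle\Gamma_\varepsilon J\eta\rangle=\langle J\eta\rangle=z$ by tightness. Subtracting, we get

$$
\langle\Gamma_\varepsilon J\,\Delta\eta\rangle\le\sin\varepsilon\ \tilde E\int_0^T\Gamma_\varepsilon J\,h^1_\varepsilon\cdot\Pi^\varepsilon\,dt.\tag{5.8}
$$

The same argument applies to $\Gamma_\varepsilon M^\varepsilon\Xi$, where only $\Gamma_\varepsilon$ and $M^\varepsilon$ have a nonzero covariation. Using $F^\varepsilon\le M^\varepsilon$ and $\langle\Gamma_\varepsilon F\xi\rangle=\langle M\xi\rangle=M_0\lambda$, we get

$$
\langle\Gamma_\varepsilon\,\xi\,\Delta F\rangle\le\sin\varepsilon\ \tilde E\int_0^T\Gamma_\varepsilon\,\Xi\,h^2_\varepsilon\cdot\mu^\varepsilon\,dt.\tag{5.9}
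$$

*Step 2: the negative parts.* We have no bound on $J$ in $L^2$ where the floor binds. On that set, however, $\Delta\eta\ge0$. More precisely, (4.4) and (2.3) give

$$
(\Delta\eta)^-\le\beta\hat c\,\delta\,1_{\{\eta>0\}},\qquad(\Delta F)^-\le bF\delta.
$$

By (5.1), the negative parts of $\Gamma_\varepsilon J\Delta\eta/\varepsilon$ and of $\Gamma_\varepsilon\xi\Delta F/\varepsilon$ are both at most

$$
C\,\big(\Gamma_\varepsilon J\sqrt\tau\big)\big(\sqrt w\,\delta/\varepsilon\big).
$$

The first factor converges in $L^2(\tilde P\otimes\kappa)$, by Step 1 and $\langle\tau J^2\rangle<\infty$. The second is bounded in that space, by Proposition 4.1. So these negative parts are uniformly integrable along any sequence $\varepsilon\downarrow0$.

*Step 3: the limit.* Divide (5.8) and (5.9) by $\varepsilon$ and let $\varepsilon\downarrow0$. The right-hand sides converge by (R1), since their integrands are bounded by $C\Gamma_\varepsilon$. On the left we use (R2), Step 2 and Fatou's lemma. This gives

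$$
\langle\Gamma J\dot\eta\rangle\le\tilde E\int_0^TJ\,h^1\cdot\Pi\,dt,\qquad\langle\Gamma\xi\dot F\rangle\le\tilde E\int_0^T\Xi\,h^2\cdot\mu\,dt.
$$

Given $\mathbf W$, the process $h$ is deterministic, and $D_t\eta_s=0$ for $t>s$. By the Cameron–Martin formula, $\tilde E[\Gamma_s\dot\eta_s\,|\,\mathbf W]=\int_0^sh_t\cdot D_t\eta_s\,dt$, and likewise for $F$. Fubini's theorem now gives

$$
\tilde E\int_0^Th_t\cdot\Big[\int_{[t,T]}J_sD_t\eta_s\,\kappa(ds)-(J_t\Pi_t,0)\Big]dt\le0,
$$

$$
\tilde E\int_0^Th_t\cdot\Big[\int_{[t,T]}\xi_sD_tF_s\,\kappa(ds)-(0,\Xi_t\mu_t)\Big]dt\le0.
$$

Both inequalities also hold for $-h$, so they are equalities. Since $h$ and $n$ are arbitrary, (5.7) follows. □

For the applications, let $r$ and $R$ be deterministic and bounded. Suppose also that $\theta_u\in\mathbb D_{1,p}$ and $\tilde E\int_0^T(|\theta_u|^p+\|D\theta_u\|^p)\,du<\infty$ for all $p$. Then, for $t\le s$,

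$$
-D_t\log\zeta_s=(\theta_t,0)+G_{t,s},\qquad G_{t,s}=\int_t^sD_t\theta_u\,dW_u,
$$

and (5.6) splits into a myopic part and a hedging part:

$$
\sigma_t^*\hat\pi_t=\mathcal T_t\theta_t+\mathcal Q_t\big[\rho1_{\{\hat c>R\}}G^1_{t,\cdot}\big].\tag{5.10}
$$

Formula (1.1) is a special case.

**Example 5.1.** For logarithmic and power utilities, $A$ is a constant and

$$
\mathcal T_t=\frac1A\Big(\hat X_t-X^R_t+\mathcal Q_t\big[R1_{\{\hat c>R\}}\big]\Big).
$$

The bracket is the incomplete-market counterpart of the constraint-adjusted wealth of Lakner & Nygren (2006). It lies between the surplus $\hat X_t-X^R_t$ and the total wealth $\hat X_t$. If $\theta$ depends only on $B$, then $G^1=0$ and $\hat\pi_t=\mathcal T_t(\sigma_t^*)^{-1}\theta_t$. In the Black–Scholes model without consumption we have $J\equiv1$, and we recover their rule

$$
\hat\pi_t=\frac1A\Big(\hat X_t-Ke^{-r(T-t)}\tilde P(\hat X_T=K\,|\,\mathcal F_t)\Big)(\sigma^*)^{-1}\theta.
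$$

When $\theta$ and its gradient are bounded, the formula bounds the hedging demand and makes the differentiability in Theorem 4.1 global.

**Corollary 5.1.** *In the setting of (5.10), suppose that $\theta_u$ and $D_t\theta_u$ are uniformly bounded. Then, almost everywhere,*

$$
|\sigma_t^*\hat\pi_t-\mathcal T_t\theta_t|^2\le C(T-t)\,\mathcal T_t\hat X_t.\tag{5.11}
$$

*Moreover, $\hat X_T$ and $\kappa$-almost every $\hat c_s$ belong to $\mathbb D_{1,p}$ for all $1\le p<2$.*

*Proof.* Put $Y=M\zeta$. Fix $t$, write $E_t$ for conditional expectation under $P$, and let $i_s=I(s,Y_t)$ for $s\ge t$.

Since $Y/\beta$ is a $P$-supermartingale, $E_tY_s\le CY_t$. So the event $\{Y_s\le2CY_t\}$ has conditional $P$-probability at least $1/2$. Its conditional $\tilde P$-probability is bounded below too, because $\theta$ is bounded. On this event $\hat c_s$ is at least a constant multiple of $i_s$, by (2.3). Hence

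$$
\int_{[t,T]}i_s\,\kappa(ds)\le C\,\tilde E_t\int_{[t,T]}\hat c\,d\kappa\le C\hat X_t.\tag{5.12}
$$

On $\{\hat c_s>R_s\}$ we have $Y_s=U'(s,\hat c_s)$, while $Y_t=U'(s,i_s)$. There (2.3) gives

$$
\hat c_sY_s\le i_sY_t\big[(\hat c_s/i_s)^{1-a}+(Y_s/Y_t)^{1-1/b}\big].
$$

The variables $L_s/L_t$ and $|G_{t,s}|^2/(T-t)$ have bounded conditional moments of every order. By Hölder's inequality,

$$
E_t\big[\hat c_sY_s1_{\{\hat c_s>R_s\}}|G_{t,s}|^2\big]\le C(T-t)Y_t\,(i_s+\tilde E_t\hat c_s).
$$

Together with (5.1) and (5.12), this yields

$$
\tilde E_t\int_{[t,T]}\tau_sM_s^2|G_{t,s}|^2\,\kappa(ds)\le C(T-t)\beta_tM_t\hat X_t.
$$

Since $\beta\rho1_{\{\hat c>R\}}=\tau M$, estimate (5.11) follows from (5.10), the Cauchy–Schwarz inequality and the last identity in (5.4).

By (5.11) and (5.5), $|\sigma^*\hat\pi|\le C\hat X$, so $\hat X$ has moments of all orders. By (5.12), $I(T,Y_t)\le C\hat X_t$, and then (2.3) gives $\hat c_t\le C(1+\hat X_t^{b/a})$. Hence $\hat c$ and $\hat c^2/w\le C(1+\hat c^{1+b})/L$ have moments of all orders. For $p<2$,

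$$
\langle\|D\hat c\|^p\rangle\le\langle w\|D\log\hat c\|^2\rangle^{p/2}\,\big\langle(\hat c^2/w)^{p/(2-p)}\big\rangle^{1-p/2}<\infty.
$$

Let $\psi_n$ be compactly supported $1$-Lipschitz functions with values in $[0,1]$, equal to one on $[-n,n]^4$. By the proof of Theorem 4.1, $\hat c_s\psi_n(\ell_s,\log\hat c_s)\in\mathbb D_{1,2}$. Its gradient is bounded in norm by $2\|D\hat c_s\|+\hat c_s\|D\ell_s\|$. By dominated convergence, these variables converge to $\hat c_s$ in $\mathbb D_{1,p}$. □

## 6 Concluding remarks

Under the assumptions above, the Malliavin approach to optimal portfolios does not need a complete market. The optimal plan inherits differentiability from the data, and the derivative of the shadow price drops out of the portfolio after one change of deflator.

Formula (5.6) is a representation and not, in general, a closed form, since $\hat c$ and $J$ must still be computed. For a pension fund it covers replicable liabilities. For unhedgeable liabilities satisfying (F2) we have proved only differentiability, and we leave the corresponding portfolio formula open.

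## 7 Appendix

We use the fact that a sequence of nonnegative functions bounded in $L^1$ has forward convex combinations which converge almost everywhere (Delbaen & Schachermayer (1994), Lemma A1.1).

**Proof of Lemma 2.1.** (a) The density process of every equivalent local martingale measure $Q$ for $\tilde W$ belongs to $\mathcal D$. Hence $E^Q\int\phi\,d\kappa\le z$ for all such $Q$. By the superhedging theorem (Kramkov (1996)), there is a nonnegative process $z+\int\Pi\cdot d\tilde W$ whose terminal value dominates $\int\phi\,d\kappa$. It is a supermartingale, so (2.1) holds.

(b) We may take $y=1$. By (a), $\mathcal C(1)$ is the polar of the convex set $\{N\in\mathcal D:N_0=1\}$. By the bipolar theorem of Brannath & Schachermayer (1999), $f$ lies in the closure in measure of the solid hull of this set. So there are $f^n\le N^n\in\mathcal D$, with $N^n_0=1$, such that $f^n\to f$ almost everywhere.

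Passing to convex combinations, we may assume that $N^n_u\to\bar N_u$ almost surely for each rational $u<T$. For bounded $h$, the product of $\bar N$ and the stochastic exponential of $\int h\cdot d\tilde W$ is a supermartingale along the rationals, by Fatou's lemma. The same holds for the right-continuous regularization $N^+$ of $\bar N$, extended to $T$ by its left limit. Write

$$
N^+=N^+_0+\int\mu\cdot dB+\int\mu'\cdot d\tilde W-V,
$$

where $V$ is nondecreasing and $N_0^+\le1$. The choice $h=n\mu'/|\mu'|$ gives $n\int_0^T|\mu'|\,dt\le V_T$ for every $n$. So $\mu'=0$, and $N=1+\int\mu\cdot dB\ge N^+$ belongs to $\mathcal D$.

For $\kappa$-almost every $t$ and all rational $u<t$, Fatou's lemma gives $\tilde E_uf_t\le\bar N_u$. Letting $u\uparrow t$, we get $f_t\le N^+_{t-}\le N_t$. □

**Proof of Proposition 3.1.** Put $\vartheta_i=p_i/(1+p_i)$ for $i=1,2$, so that $\vartheta_1>1-a$ and $\vartheta_2>1-1/b$. Choose $\vartheta\in(1-a,\vartheta_1)$. Assumption 2.1 implies

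$$
-C(1+c^{-p_2})\le U(c)\le C(1+c^\vartheta),\qquad cU'(c)\le C\big(c^{1-a}+U'(c)^{1-1/b}\big).\tag{7.1}
$$

Every feasible plan satisfies $E\int c\,\zeta\,d\kappa\le x$. By Hölder's inequality and Assumption 2.2,

$$
E\int c^{\vartheta_1}d\kappa\le x^{\vartheta_1}\Big(E\int\zeta^{-p_1}d\kappa\Big)^{1-\vartheta_1}<\infty.\tag{7.2}
$$

So the positive parts of $U(c)$ are uniformly integrable over the feasible plans. The plan $c^0=R+\epsilon_0/\beta$, with $\epsilon_0=(x-x_R)/\kappa([0,T])$, is feasible and has finite expected utility by (7.1). The feasible set is convex, and it is closed under almost everywhere convergence by Lemma 2.1(a). Hence convex combinations of a maximizing sequence converge to a solution $\hat c$. It is unique by strict concavity.

By (2.3), $cU'(c)\le2^b(U(2c)-U(c))$, so $\hat c\,U'(\hat c)1_{\{\hat c>0\}}$ is integrable under $P\otimes\kappa$. For a feasible $c$ and $0<\alpha\le1/2$,

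$$
\alpha^{-1}\big[U(\hat c+\alpha(c-\hat c))-U(\hat c)\big]\ge-2^b\,\hat c\,U'(\hat c)1_{\{\hat c>0\}}.
$$

The left-hand side has a nonpositive integral, and Fatou's lemma applies as $\alpha\downarrow0$. Since $U'(0+)=\infty$, the choice $c=c^0$ shows that $\hat c>0$. For general $c$ we obtain (3.2).

Taking $c=c^0$ in (3.2) gives $E\int U'(\hat c)/\beta\,d\kappa=\langle F\rangle<\infty$. By Hölder's inequality and Assumption 2.2, $E\int U'(\hat c)^{\vartheta_2}d\kappa<\infty$. Together with (7.1) and (7.2), this shows that $\hat c\,U'(\hat c)\in L^p(P\otimes\kappa)$ for some $p>1$. Finally,

$$
\langle w^q\rangle=E\int L^{q-1}\big(\hat c\,U'(\hat c)\big)^q\,d\kappa
$$

is finite for $q>1$ close to one, by Hölder's inequality and $E[L_T^{p_0}]<\infty$. □

## References

[1] Ankirchner, S., P. Imkeller, and G. dos Reis (2007): "Classical and variational differentiability of BSDEs with quadratic growth," *Electronic Journal of Probability*, 12, 1418–1453.

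[2] Bouleau, N. and F. Hirsch (1991): *Dirichlet Forms and Analysis on Wiener Space*. De Gruyter, Berlin.

[3] Brannath, W. and W. Schachermayer (1999): "A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$," *Séminaire de Probabilités XXXIII*, 349–354.

[4] Brezis, H. and G. Stampacchia (1968): "Sur la régularité de la solution d'inéquations elliptiques," *Bulletin de la Société Mathématique de France*, 96, 153–180.

[5] Delbaen, F. and W. Schachermayer (1994): "A general version of the fundamental theorem of asset pricing," *Mathematische Annalen*, 300, 463–520.

[6] Delbaen, F. and W. Schachermayer (1996): "The variance-optimal martingale measure for continuous processes," *Bernoulli*, 2, 81–105.

[7] Detemple, J., R. Garcia, and M. Rindisbacher (2003): "A Monte Carlo method for optimal portfolios," *Journal of Finance*, 58, 401–446.

[8] Detemple, J. and M. Rindisbacher (2005): "Closed-form solutions for optimal portfolio selection with stochastic interest rate and investment constraints," *Mathematical Finance*, 15, 539–568.

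[9] Fromm, A. and P. Imkeller (2020): "Utility maximization via decoupling fields," *Annals of Applied Probability*, 30, 2665–2694.

[10] Geiss, S. and J. Ylinen (2021): "Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs," *Memoirs of the American Mathematical Society*, 272, no. 1335.

[11] He, H. and N. D. Pearson (1991): "Consumption and portfolio policies with incomplete markets and short-sale constraints: the infinite dimensional case," *Journal of Economic Theory*, 54, 259–304.

[12] Hu, Y., P. Imkeller, and M. Müller (2005): "Utility maximization in incomplete markets," *Annals of Applied Probability*, 15, 1691–1712.

[13] Karatzas, I., J. P. Lehoczky, S. E. Shreve, and G.-L. Xu (1991): "Martingale and duality methods for utility maximization in an incomplete market," *SIAM Journal on Control and Optimization*, 29, 702–730.

[14] Kim, T. S. and E. Omberg (1996): "Dynamic nonmyopic portfolio behavior," *Review of Financial Studies*, 9, 141–161.

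[15] Kramkov, D. (1996): "Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets," *Probability Theory and Related Fields*, 105, 459–479.

[16] Kramkov, D. and W. Schachermayer (1999): "The asymptotic elasticity of utility functions and optimal investment in incomplete markets," *Annals of Applied Probability*, 9, 904–950.

[17] Kramkov, D. and M. Sîrbu (2006): "On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets," *Annals of Applied Probability*, 16, 1352–1384.

[18] Lakner, P. and L. M. Nygren (2006): "Portfolio optimization with downside constraints," *Mathematical Finance*, 16, 283–299.

[19] Larsen, K. and G. Žitković (2007): "Stability of utility-maximization in incomplete markets," *Stochastic Processes and their Applications*, 117, 1642–1662.

[20] Li, C., O. Scaillet, and Y. Shen (2021): "Wealth effect on portfolio allocation in incomplete markets," arXiv:2004.10096.

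[21] Mostovyi, O. and M. Sîrbu (2019): "Sensitivity analysis of the utility maximisation problem with respect to model perturbations," *Finance and Stochastics*, 23, 595–640.

[22] Nualart, D. (2006): *The Malliavin Calculus and Related Topics*. 2nd ed. Springer-Verlag, Berlin.

[23] Ocone, D. L. and I. Karatzas (1991): "A generalized Clark representation formula, with application to optimal portfolios," *Stochastics and Stochastics Reports*, 34, 187–220.

[24] Pisier, G. (1986): "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer-Verlag, Berlin.
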